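# No context-free language is inherently unidentifiable: Strong learning of PCFGs with redundant productions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every nonempty context-free language, even an inherently ambiguous one, has a grammar whose rule probabilities are always determined by the distribution over strings. The same holds for multiple context-free languages. As a result one estimator, enumerative but consistent, strongly learns a class with a grammar for each of these languages. For context-free grammars the conversion is computable. When every nonterminal but the start symbol occurs arbitrarily deep and has yields of unbounded period, it only adds redundant productions, at most two per nonterminal. We also give a learner for such extended grammars with polynomial time and sample complexity. It assumes short original productions, long and well spaced added ones, known bounds on the probabilities and on expected tree size, and variation in the first and last words of each category.

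**Keywords:** context-free grammars; identifiability; inherent ambiguity; strong learning.

## 1. Introduction

Clark and Fijalkow (2020) showed how to recover a probabilistic context-free grammar (PCFG), both productions and parameters, from the strings it generates. This is called *strong learning*. Clark (2021a) took their method beyond Chomsky normal form, and Clark (2021b) applied it to some multiple context-free grammars (MCFGs). The context-free classes of Clark (2021a) require an anchor word for each nonterminal, limit ambiguity, and exclude redundant productions. He points out that the rule format affects which *languages* can be learned, and gives a three-string language whose complete grammar fails the conditions.

How far can a change of format take us? Chomsky normal form loses no language. We ask whether there is a normal form that loses no language and is also strongly learnable, whatever the probabilities.

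The difficulty lies in the parameters. Enumeration finds some grammar for the right distribution under very general conditions (Horning, 1969; Angluin, 1988). But no learner can choose between two parameter settings with the same string distribution. This cannot happen in an unambiguous grammar, and in an ambiguous one it easily can; see Hsu et al. (2012) for numerical evidence. Some languages have only ambiguous grammars (Parikh, 1966), so one might expect some to have only unidentifiable ones.

We show that there are no such languages. The tool is the redundant production, one that can be derived from the others. It leaves the language unchanged, but if it is long enough its contribution to the distribution can be isolated exactly. There are three main results.

- **Identifiability.** Every grammar with context-free derivations and finitely many trees per string has a weakly equivalent identifiable grammar (Theorem 9). The map from trees to strings is otherwise arbitrary. So there are strongly learnable classes covering all nonempty context-free and multiple context-free languages (Theorem 25).
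- **A normal form.** For CFGs there is a computable conversion into a decidable, strongly learnable class (Theorems 15 and 26). If the grammar is *open*, meaning that its non-start nonterminals occur arbitrarily deep and have yields of unbounded period, the conversion keeps every production and every tree. No anchors or limits on ambiguity are needed.
- **Efficiency.** The learners just mentioned are enumerative, and we claim no rate for them. Under the quantitative conditions of Section 5, a direct algorithm recovers a grammar with such added productions in polynomial time from polynomially many strings (Theorem 21).

As far as we know, earlier strong learning results for PCFGs from strings cover only proper subclasses of the languages. Other recent work uses queries about trees (Fisman et al., 2023), treats random grammars of uniform depth (Parley et al., 2026), or learns restricted classes without probabilities (Kuriyama, 2026).

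Grammars that store derivable fragments alongside their rules are familiar from data-oriented parsing (Bod, 1998) and adaptor grammars (Johnson et al., 2007). Our stored phrases imitate the anchors of Stratos et al. (2016), and we find constituent boundaries by alignment, as in van Zaanen (2000). Obtaining finite test sets from Hilbert's basis theorem is also an established technique (Albert and Lawrence, 1985).

## 2. Technical Preliminaries

We largely use the notation of Clark (2021a). A CFG is a tuple $\langle\Sigma,V,S,P\rangle$, and $V_0=V\setminus\{S\}$. A right hand side is any nonempty string over $\Sigma\cup V_0$. We assume that there is no derivation $A\Rightarrow^+A$, and that every symbol and production is used in deriving some string. Every nonempty context-free language without the empty string has such a grammar. The empty string needs one more start production, whose probability is observed directly, so we ignore it.

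Each production has a sort, its left hand side, and a list of argument sorts, whose length is its rank. A *fragment* is a well-sorted tree of productions in which leaves other than the root may be gaps $\Box_B$. A *tree* is a fragment without gaps. We write $\Omega_A$ for the trees of sort $A$, $|\tau|$ for the number of productions in $\tau$, and $\oplus$ for filling gaps. A *context* of $A$ is a fragment of sort $S$ whose only gap is $\Box_A$. Its *depth* is the depth of that gap, the root having depth 0.

Section 3 needs less structure than this. By a *grammar* we mean a finite set of sorted productions, each used in some tree of $\Omega_S$ and none taking an argument of sort $S$, together with any finite-to-one yield function $y:\Omega_S\to\Sigma^+$. Its language is the image of $y$. CFGs are examples.

### 2.1. Weighted grammars

A weighting is a vector $\theta\in\mathbb R^P$. The weight $\theta(\tau)$ of a tree is the product of the weights of its productions, and the weight of a set of trees is the sum. For a fragment $t$ of sort $S$ with $k$ gaps, put

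$$F_t(w;\theta)=\sum_{\tau_1,\dots,\tau_k\,:\;y(t\oplus(\tau_1,\dots,\tau_k))=w}\theta(\tau_1)\cdots\theta(\tau_k).$$

This is a polynomial in the weights of the non-start productions. The weight of a string is $\mathbb P_\theta(w)=\sum_\pi\theta(\pi)F_\pi(w;\theta)$, summed over the start productions.

A weighting is *proper* if it is positive and sums to 1 over the productions of each sort. Then $\theta(\Omega_A)$ is the probability that a derivation from $A$ terminates. It is *probabilistic* if also $\theta(\Omega_S)=1$. Every sort is reached with positive probability, so in that case all $\theta(\Omega_A)=1$ and every $F_t$ sums to 1.

Every grammar has probabilistic weightings: for each sort, put nearly all the weight on the root production of a tree of least height. A PCFG is a CFG with a probabilistic weighting.

**Definition 1** *A grammar is* identifiable *if distinct probabilistic weightings give distinct string distributions. Two grammars are* disjoint *if no string distribution arises from probabilistic weightings of both.*

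*A class of grammars is* strongly learnable *if one algorithm has the following property. For every $G$ in the class and every probabilistic $\theta$, given $N$ independent strings from $\mathbb P_\theta$ it outputs $G_N;\theta_N$, and with probability 1, $G_N$ is isomorphic to $G$ for all large $N$ and $\theta_N\to\theta$.*

Identifiability here allows no exceptional parameter values. We will use two standard forms of Hilbert's basis theorem.

**Lemma 2** *Let $f(w;x)$ be a family, indexed by $w$, of polynomials in finitely many real variables $x$. There is a finite* test set *$W$ such that, for every $x$, if $f(w;x)=0$ for all $w\in W$ then $f(w;x)=0$ for all $w$. Also, every nonempty family of algebraic subsets of $\mathbb R^d$ has a minimal member.*

**Lemma 3** *For grammars given with an algorithm that lists the trees of each string, identifiability and disjointness are semidecidable.*

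**Proof** For proper $\theta$, the vector $(\theta(\Omega_A))_A$ is the least nonnegative solution of a polynomial system. So being probabilistic is a first-order property over the reals. By Lemma 2, a grammar is identifiable iff for some $\ell$ no two distinct probabilistic weightings agree on all strings of length at most $\ell$. For each $\ell$ this is decidable (Tarski, 1951). Disjointness is treated in the same way. ■

## 3. Identifiability

We change only the top of the derivation trees.

**Definition 4** *Let $Q$ be a set of non-start productions of $G$, and $T$ a finite set of fragments of sort $S$. The* regrouping *$(Q,T)$ has the productions $Q$ and one start production for each $t\in T$, whose arguments are the gaps of $t$. Yields are computed by expanding $t$, and useless productions are discarded.*

In a CFG the new productions are $S\to\alpha$ for sentential forms $\alpha$. Two fragments might give the same rule. This cannot happen in an identifiable regrouping, since weight could be moved from one copy to the other.

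The next condition takes the place of local unambiguity.

**Definition 5** *A grammar is* lean *if:*

- *(a) for each start production $\pi$, some string has a tree with root $\pi$ and no tree with another root;*
- *(b) for each other production $\pi$, of sort $A$, there are arbitrarily deep contexts $\xi$ of $A$ with the following property: some string equals $y(\xi\oplus\tau)$ for a tree $\tau$ with root $\pi$, and for no $\tau$ with another root.*

**Lemma 6** *Every grammar has a lean regrouping with the same language.*

**Proof** Among the regroupings with the same language $L$, choose $H=(Q,T)$ with $|Q|$ least, and subject to that with $|T|$ least. Minimality of $T$ gives (a).

Suppose (b) fails for $\pi$. Then there is $d\ge1$ such that any subtree with root $\pi$ at depth at least $d$ can be replaced by one with another root, without changing the yield of the whole tree. Given $w\in L$, choose among its finitely many trees one for which $(n_d,n_{d+1},\dots)$ is lexicographically least, where $n_i$ counts the occurrences of $\pi$ at depth $i$. A replacement at depth $i$ lowers $n_i$ and preserves the earlier counts. So all these counts are zero.

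Let $T'$ consist of the fragments obtained from trees of $H$ by replacing every subtree at depth $d$ with a gap. This set is finite, and its members expand to fragments of the original grammar. We have shown that $(Q\setminus\{\pi\},T')$ generates all of $L$, and it generates nothing else. This contradicts the minimality of $Q$. ■

A context added as a new start production is called a *frame*. Adding frames does not change the language.

**Definition 7** *A sequence of contexts $\xi_1,\dots,\xi_k$ of $G$ is* separated *if, for all real $\theta,\theta',\lambda_i,\lambda_i'$, the identity*

$$\mathbb P_\theta+\sum_i\lambda_iF_{\xi_i}(\cdot\,;\theta)=\mathbb P_{\theta'}+\sum_i\lambda'_iF_{\xi_i}(\cdot\,;\theta')\tag{1}$$

*implies that its two sides agree term by term.*

The two sides are string weights in $G$ with these frames added. Suppose both weightings of that larger grammar are probabilistic. Then each $F_{\xi_i}$ sums to 1, so for a separated sequence (1) implies

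$$\mathbb P_\theta=\mathbb P_{\theta'},\qquad\lambda_i=\lambda_i',\qquad F_{\xi_i}(\cdot\,;\theta)=F_{\xi_i}(\cdot\,;\theta').\tag{2}$$

The empty sequence is separated, and we can always go further.

**Lemma 8** *For every separated sequence there is a $d$ such that appending any context of depth at least $d$ gives a separated sequence.*

**Proof** Let $f$ be the difference of the two sides of (1), and $W$ a test set for it. Take $d$ greater than the height of all the finitely many trees with yield in $W$. If $\xi$ has depth at least $d$, then $F_\xi$ vanishes on $W$. The identity for the longer sequence therefore gives $f=0$ on $W$, and hence everywhere. So the two new terms agree, and the others agree by hypothesis. ■

The strings generated through different frames may overlap arbitrarily. What matters is that short strings already fix the contribution of the earlier terms to every string.

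**Theorem 9** *Every lean grammar becomes identifiable on adding finitely many suitable frames. Hence every grammar has an identifiable regrouping with the same language.*

**Proof** Let $G$ be lean. For a separated sequence $\Xi$, let $\mathcal Z(\Xi)$ be the set of pairs $(\theta,\theta')$ of real weightings of $G$ such that $F_\xi(\cdot\,;\theta)=F_\xi(\cdot\,;\theta')$ for all $\xi$ in $\Xi$. These sets are algebraic, so we can choose $\Xi$ with $\mathcal Z(\Xi)$ minimal. Take $d$ from Lemma 8. Appending a context of depth at least $d$ cannot shrink $\mathcal Z(\Xi)$. So every pair in $\mathcal Z(\Xi)$ satisfies

$$F_\xi(\cdot\,;\theta)=F_\xi(\cdot\,;\theta')\quad\text{for every context $\xi$ of depth at least $d$.}\tag{3}$$

Add the frames $\Xi$, and let $(\theta,\lambda)$ and $(\theta',\lambda')$ be probabilistic weightings with the same distribution. By (2), $\lambda=\lambda'$ and $(\theta,\theta')\in\mathcal Z(\Xi)$.

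Let $\pi$ be a non-start production of rank $k$. Take $\xi$ of depth at least $d$ and a string $w$ as in (b). Define

$$h(\theta_1,\dots,\theta_k)=\sum_{y(\xi\oplus\pi(\tau_1,\dots,\tau_k))=w}\theta_1(\tau_1)\cdots\theta_k(\tau_k).$$

By (b), $F_\xi(w;\theta)=\theta(\pi)h(\theta,\dots,\theta)$ and $h(\theta,\dots,\theta)>0$, and likewise for $\theta'$.

Fix all the $\tau_j$ with $j\ne i$. The remaining sum over $\tau_i$ is $F_{\xi'}(w;\theta_i)$, where $\xi'=\xi\oplus\pi(\tau_1,\dots,\Box,\dots,\tau_k)$ is deeper than $\xi$. By (3), changing $\theta_i$ from $\theta$ to $\theta'$ leaves $h$ unchanged. Changing the arguments one at a time gives $h(\theta,\dots,\theta)=h(\theta',\dots,\theta')$. Now (3) for $\xi$ itself gives $\theta(\pi)=\theta'(\pi)$.

Finally let $\pi$ be a start production of $G$, with $w$ as in (a). Then $\mathbb P_\theta(w)=\theta(\pi)F_\pi(w;\theta)$. The last factor is positive and depends only on weights already shown to agree. By (2), $\theta(\pi)=\theta'(\pi)$.

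The second statement follows from Lemma 6. ■

## 4. Structural Conditions and Grammar Format

The proof of Theorem 9 is not effective, and Lemma 6 may discard trees. For CFGs we can make the construction effective and, under a mild condition, keep every tree.

The *period* of a nonempty string $u$ is the least $d$ such that $u$ is a prefix of $xxx\cdots$ for some $x$ of length $d$. It is at most $|u|$.

**Definition 10** *A nonterminal of $V_0$ is* wide *if its yields have unbounded period, and* deep *if it has arbitrarily deep contexts. A CFG is* open *if every member of $V_0$ is wide and deep.*

*A* store *consists of a yield $u_A$ of each wide $A$, called its* phrase, *and the yield $l_A\Box r_A$ of a context of each $A\in V_0$. The grammar $G^+$ is $G$ with the redundant productions*

$$A\to u_A,\qquad S\to l_A\,A\,r_A.$$

A nonterminal is deep iff it is reachable from a recursive one, possibly itself. It is wide if, for example, it yields $ab^i$ for every $i$. Neither condition limits ambiguity.

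Both kinds of production are needed in general. Consider the open grammar

$$S\to AB,\qquad A\to Ac\mid a,\qquad B\to cB\mid b.$$

Whatever phrases we add, we can exchange the probabilities of the two recursive productions, rescale the others, and obtain the same distribution. On the other hand, consider

$$S\to A\mid B,\qquad A\to aAb\mid c,\qquad B\to aBb\mid c.$$

When $A$ and $B$ have equal weights, no frames reveal how probability is divided between $S\to A$ and $S\to B$.

To reach every language we must allow some periodic nonterminals. A *loop* is a nonterminal $X_z$ whose only productions are $X_z\to zX_z$ and $X_z\to z$, where $z\in\Sigma^+$. Let $R(\alpha)$ be the regular set obtained from $\alpha$ by replacing each loop $X_z$ with $z^+$.

**Definition 11** *A CFG is* prepared *if every member of $V_0$ is deep and is either wide or a loop, and for no production $A\to\alpha$ is $R(\alpha)$ covered by the sets $R(\alpha')$ of the other productions $A\to\alpha'$.*

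Open grammars are prepared, since each $R(\alpha)$ is then $\{\alpha\}$.

**Lemma 12** *From a CFG $G$ and an integer $k$ we can compute a CFG $G^{(k)}$ with the same language. It is prepared for all large $k$, and equals $G$ if $G$ is open.*

**Proof** The members of $V_0$ that are not deep are not recursive. Eliminate them by substituting their right hand sides.

Call $B\in V_0$ *thin* if all its yields have period at most $k$. This is an inclusion in a regular language, so it is decidable. For each $x$ with $|x|\le k$, the yields of $B$ that are prefixes of $xxx\cdots$ form a context-free language. Their lengths form a computable ultimately periodic set (Parikh, 1966). So the yields of a thin $B$ are effectively a finite union of sets $\{v\}$ and $z^+v$, with $v,z\in\Sigma^+$.

Replace each occurrence of a thin nonterminal, in all possible ways, by these strings $v$ and $X_zv$, and discard the old thin nonterminals. Descendants of thin nonterminals are thin, so the surviving members of $V_0$ stay deep. Loops are recursive and hence deep.

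Now delete covered productions one at a time, and drop unused loops. This preserves $\bigcup_{A\to\alpha}R(\alpha)$ for each $A$. It therefore preserves yields, and reachability among the nonterminals other than loops. For large $k$ the thin nonterminals are exactly those that are not wide, and the result is prepared. If $G$ is open, no step changes it. ■

### 4.1. Parameters

We regard weighted sets of strings as power series in noncommuting letters. Let $G$ be prepared, with positive weights $\theta$. For the analysis, give each wide $A$ a true anchor: a fresh terminal $\bar A$, with a production $A\to\bar A$ of weight $\mu_A>0$.

Let $Y_A(\beta)$ be the total weight of the trees of sort $A$ with yield $\beta$ in this anchored grammar. Put $Y_a=a$ for $a\in\Sigma$, and let $Y_\alpha$ be the product along $\alpha$. Then

$$Y_A=\mu_A\bar A+\sum_\alpha\theta(A\to\alpha)Y_\alpha,\tag{4}$$

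where the first term is absent for $S$ and for loops. Let $\bar\alpha$ be the series obtained from $\alpha$ by replacing each wide $B$ with $\bar B$, and each loop $X$ with $Y_X$.

**Lemma 13** *The substitutions that fix $\Sigma$ and are given by*

$$\sigma(\bar A)=Y_A,\qquad\psi(\bar A)=\frac1{\mu_A}\Big(\bar A-\sum_\alpha\theta(A\to\alpha)\,\bar\alpha\Big)$$

*are mutually inverse, also on series truncated at any length. For each $A$, the series $Y_\alpha$ with $A\to\alpha\in P$, together with $\bar A$ if $A$ is wide, are linearly independent.*

**Proof** We have $\sigma(\bar\alpha)=Y_\alpha$, so (4) says that $\sigma\psi$ is the identity. Neither substitution shortens words. They therefore act on the finite-dimensional space of series truncated at any given length, where a one-sided inverse is two-sided.

Up to bars, the support of $\bar\alpha$ is $R(\alpha)$. So among the productions of $A$, each $\bar\alpha$ has a monomial that the others lack, and none has the monomial $\bar A$. Thus the $\bar\alpha$, with $\bar A$ if $A$ is wide, are independent. So are their images $Y_\alpha$ and $Y_A$. By (4) we may exchange $Y_A$ for $\bar A$. ■

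A string of large period can do the work of a fresh letter.

**Lemma 14** *Let $Z(x)$ be a series over $\Gamma\cup\{c\}$, where $c\notin\Gamma$, with coefficients polynomial in $x\in\mathbb R^d$. There is a $k$ such that, for every $u\in\Gamma^+$ of period greater than $k$ and every $x$ with $Z(x)\ne0$, substituting $u$ for $c$ in $Z(x)$ gives a nonzero series.*

**Proof** Let $Z_j$ be the part of $Z$ with exactly $j$ occurrences of $c$. By Lemma 2 there is a $J$ such that $Z(x)\ne0$ implies $Z_j(x)\ne0$ for some $j\le J$. By Lemma 2 again there is a $k$ such that each nonzero $Z_j(x)$ with $j\le J$ has in its support a word with at most $k$ letters from $\Gamma$.

Fix $x$, take the least $j$ with $Z_j(x)\ne0$, and take such a word $\beta$. Suppose $\beta'$ is in the support of $Z(x)$ and has the same image as $\beta$. It has at least $j$ occurrences of $c$. Since $|u|>k$, comparing lengths shows that it has exactly $j$, and as many other letters as $\beta$.

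If $\beta'\ne\beta$, then for some $i$ the $i$th copies of $u$ in the two images start at positions that differ by between 1 and $k$. Then $u$ has period at most $k$, a contradiction. So the coefficient of $\beta$ survives the substitution. ■

**Theorem 15** *Every prepared CFG, and in particular every open one, has a store for which $G^+$ is identifiable. Moreover, an algorithm converts any CFG into an identifiable CFG with the same language. On an open grammar it only adds redundant productions, at most $2|V_0|$ of them.*

**Proof** For each $A$, form the general linear combination of the series shown to be independent in Lemma 13. Its coefficients are polynomial in $\theta$, $\mu$ and the coefficients of the combination. Apply Lemma 14 to these finitely many series for one letter $\bar B$ at a time, choosing as $u_B$ a yield of $B$ of large enough period. The coefficients remain polynomial after each step.

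Let $G'$ be $G$ with these phrases added, and let $I_\alpha$ be the series of strings derived from $\alpha$ in $G'$. It is the image of $Y_\alpha$ under $\bar B\mapsto u_B$. So for every positive weighting of $G'$ and every $A$, the series $I_\alpha$ of the right hand sides of $A$ are independent.

By Lemma 8, choose a separated sequence with one context of $G'$ for each $A\in V_0$. Its terms are $F_\xi=l_AI_Ar_A$. Suppose two probabilistic weightings of $G^+$ give the same distribution. By (2) they agree on the frames and on $I_A$ for all $A\in V$, and hence on every $I_\alpha$. Therefore

$$\sum_\alpha\big(\theta(A\to\alpha)-\theta'(A\to\alpha)\big)I_\alpha=0,$$

summed over the productions of $A$ in $G'$. Independence gives $\theta=\theta'$.

For the algorithm, enumerate all $k$ and all ways of adding at most one phrase and one frame per non-start nonterminal to $G^{(k)}$. Every candidate has the right language. Run the procedure of Lemma 3 on all of them by dovetailing. By Lemma 12 and the first part, it eventually accepts one. ■

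## 5. Algorithm

Theorem 15 covers all probabilities but gives no bound on the length of the store. When the probabilities are bounded below, an explicit condition suffices.

Fix $r\ge1$. In this section the right hand sides of $G$ have length at most $r$, and every $A\in V_0$ has a phrase and a frame. A *form* is a nonempty word over $\Sigma\cup\{\bar A:A\in V_0\}$, and $\phi$ replaces each $\bar A$ by $u_A$. Let $l_S$ and $r_S$ be empty, and put $m_A=|l_Ar_A|$.

**Definition 16** *A store is $(K,M)$-spaced if $\phi$ maps the forms of length at most $K$ injectively to strings of length at most $M$, and the numbers $m_A$, for $A\in V$, differ pairwise by more than $2M$.*

**Definition 17** *For $n\ge2$, a PCFG is $n$-bounded if:*

- *$|V|+|\Sigma|\le n$, and every production has probability at least $1/n$;*
- *for each sort, the expected value of $|\tau|$ is at most $n$;*
- *for each $A\in V_0$, among the trees of sort $A$ with probability at least $1/n$, two have yields with different first terminals, and two have yields with different last terminals.*

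The last condition fixes the boundaries of constituents. A PCFG of finite expected size is $n$-bounded for some $n$, unless all the yields of some $A\in V_0$ begin alike or all end alike.

Let the target $G^+;\theta_*$ be $n$-bounded, with a $(K,M)$-spaced store, where $K\ge r$ is chosen below. Write $\lambda_A$ and $\mu_A$ for the probabilities of frames and phrases, and put $\lambda_S=1$. We compare an observable vector $s(\theta)$ with an ideal vector $g(\theta)$.

| Index | Entry of $s(\theta)$ | Entry of $g(\theta)$ |
|---|---|---|
| $A\in V_0$ | probability of a length in $(m_A,m_A+M]$ | $\lambda_A$ |
| $A\in V$ and a form $\beta$ of length at most $r$ | $\mathbb P_\theta(l_A\phi(\beta)r_A)$ | $\lambda_AY_A(\beta)$ |

The weights can be computed from $g(\theta)$. Division gives each $Y_A$ up to length $r$. Since there are no unary cycles, $\mu_A=Y_A(\bar A)$. Let $\mathbf Y$ be the square matrix with entries $Y_\alpha(\beta)$, where $\bar\alpha$ and $\beta$ range over all forms of length at most $r$. It represents $\sigma$, so by (4)

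$$\big(\theta(A\to\alpha)\big)_\alpha=(Y_A-\mu_A\bar A)\,\mathbf Y^{-1}.$$

Absent productions receive weight 0. Call this computation $\Psi$. Let $\Psi_+$ be $\Psi$ followed by restricting to the productions of $G^+$ and normalising each sort. Norms below are maximum norms.

**Lemma 18** *There is $\Lambda=n^{c}$, with $c\ge r+2$ depending only on $r$, such that if $\|x-g(\theta_*)\|\le\zeta\le1/\Lambda$, then $\Psi(x)$ and $\Psi_+(x)$ are within $\Lambda\zeta$ of $\theta_*$.*

**Proof** At $g(\theta_*)$ the divisors $\lambda_A$ are at least $1/n$. The matrix $\mathbf Y$ has at most $rn^r$ rows. Each entry is a sum of at most $2^r$ products of at most $r$ values $Y_B(\beta)\in[0,1]$. By Lemma 13, $\mathbf Y^{-1}$ represents $\psi$, so its absolute row sums are at most $(2n)^r$.

A perturbation of $\mathbf Y$ of operator norm $t\le(2n)^{-r}/2$ therefore changes the inverse by at most $2(2n)^{2r}t$. Finally, the normalising sums equal 1 and have polynomially many terms. So each step magnifies a sufficiently small error, of inverse polynomial size, by a factor polynomial in $n$. ■

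Set

$$\gamma=(3rn)^{-2},\qquad\rho=\frac\gamma{4n},\qquad\kappa=\frac{8n}\gamma\,e^{-\gamma K/(2r)}.$$

Let $K=K_r(n)$ be the least integer $K\ge r$ with $\Lambda\kappa\le\rho/4$. For fixed $r$ this is $O(n^2\log n)$. Call a tree *large* if $|\tau|>K/r$, and *small* otherwise. Put $b=s-g$.

**Lemma 19** *Under $\theta_*$, the large trees of sort $S$ have total probability at most $\kappa$, and $\|b(\theta_*)\|\le\kappa$. If $\theta$ is a proper weighting of $G^+$ with $\Delta=\|\theta-\theta_*\|\le\rho$, then $\|b(\theta)-b(\theta_*)\|\le\kappa\Delta$.*

**Proof** We first bound the tail of the tree size. Let $\nu_A\le n$ be the expected size at sort $A$, and let $z_A=1+2\gamma\nu_A\le2$. For a production of $A$ with arguments $B_i$, put $x=\gamma(1+2\sum_i\nu_{B_i})$. Then $x^2\le\gamma$, so

$$e^\gamma\prod_iz_{B_i}\le e^x\le1+x+\gamma.$$

The mean of $x$ over the productions of $A$ is $2\gamma\nu_A-\gamma$, so the mean of the right side is $z_A$. Induction on height gives

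$$\sum_{\tau\in\Omega_S}\theta_*(\tau)e^{\gamma|\tau|}\le2.\tag{5}$$

Hence large trees have probability at most $2e^{-\gamma K/r}\le\kappa$.

Each ratio $\theta(\pi)/\theta_*(\pi)$ is within $n\Delta\le\gamma/4$ of 1. So under $\theta$, a leftmost derivation is unfinished after $j$ steps with probability at most $e^{\gamma j/4}\cdot2e^{-\gamma j}$. Thus $\theta$ is probabilistic.

The *skeleton* of a tree is its yield, with the material of its frame omitted and each use of $A\to u_A$ written as $\bar A$. An entry of $g$ is the weight of the trees with a given frame, or with a given frame and skeleton. Here $A=S$ stands for having no frame. The matching entry of $s$ is also the weight of a set of trees.

A small tree has a skeleton of length at most $K$. By spacing, the length of its yield determines its frame, and its yield determines its skeleton. So the two sets contain the same small trees. Each entry of $b$ is therefore a sum of weights of large trees, with fixed coefficients in $\{-1,0,1\}$. This bounds $b(\theta_*)$.

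For the last claim, note that

$$|\theta(\tau)-\theta_*(\tau)|\le\theta_*(\tau)\,n\Delta|\tau|\,e^{\gamma|\tau|/4}\le\theta_*(\tau)\,\frac{4n\Delta}\gamma\,e^{\gamma|\tau|/2}.$$

By (5), the sum of the right side over the large trees is at most $\kappa\Delta$. ■

The learner takes $\Sigma$ to be the set of observed terminals, finds the store with Algorithm 1, and then runs Algorithm 2. It reports failure if a step is undefined or it finds more than $n$ symbols.

> **Data:** a sample; parameters $n,K,M$
> **Result:** nonterminals with their frames and phrases
>
> 1. Collect the strings of length greater than $M$ and relative frequency at least $1/(2n^2)$.
> 2. Sort them by length, and cut the list wherever the length jumps by more than $M$. Create a nonterminal $A$ for each group.
> 3. Let $l_A$ and $r_A$ be the longest common prefix and suffix of the group. Remove them from its strings, leaving a set $D_A$.
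> 4. Go through $\bigcup_AD_A$ in order of length. Keep a string as a phrase unless it is a concatenation of at most $K$ pieces, each a terminal or a phrase already kept.
> 5. Find a perfect matching that gives each $A$ a phrase $u_A\in D_A$.
>
> **Algorithm 1:** Recovering the store.

> **Data:** the sample; the store; accuracy $\epsilon$
> **Result:** productions and probabilities
>
> 1. Compute the empirical vector $\hat s$.
> 2. Take as productions the phrases, the frames, and each $A\to\alpha$ whose entry in $\Psi(\hat s)$ exceeds $1/(2n)$. Use these to define $\Psi_+$.
> 3. Put $\theta_0=\Psi_+(\hat s)$ and $\theta_{t+1}=\Psi_+(\hat s-b(\theta_t))$. Round each iterate, with error at most $\min(\epsilon,\rho)/8$, to a proper weighting with $O(\log(n/\epsilon))$ bits per entry.
> 4. Return $\theta_t$ for $t=\lceil\log_2(2/\epsilon)\rceil$.
>
> **Algorithm 2:** Recovering the grammar.

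**Lemma 20** *If the relative frequency of every string is within $1/(4n^2)$ of its probability, Algorithm 1 returns the true store.*

**Proof** A collected string has probability at least $1/(4n^2)>\kappa$, so it has a small tree. Since it is longer than $M$, it equals $l_A\phi(\beta)r_A$ for some $A\in V_0$ and some skeleton $\beta$ of length at most $K$.

Conversely, take a tree of sort $A$ with probability at least $1/n$ and put it in the frame of $A$. The result has probability at least $n^{-2}$, so it is small and its yield is collected. This applies to $A\to u_A$ and to the trees in the last condition of Definition 17. By spacing, step 2 finds one group per frame. By that last condition, step 3 finds exactly $l_A$ and $r_A$.

For step 4 we use induction along the list. If $\beta$ is not a single barred letter, the phrases in it are shorter than $\phi(\beta)$. They have already been kept, so $\phi(\beta)$ is rejected. A true phrase is the image of no other form of length at most $K$, so it is kept.

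Finally, $u_A\in D_A$, and by injectivity $u_B\in D_A$ implies $A\Rightarrow^*B$. A second perfect matching would therefore give a unary cycle. ■

**Theorem 21** *Fix $r$. Let $G$ be a CFG with right hand sides of length at most $r$. Let $G^+$ extend it by a $(K_r(n),M)$-spaced store with a phrase and a frame for every $A\in V_0$, and let $G^+;\theta_*$ be $n$-bounded. Suppose the learner is given $n$, $M$, $\epsilon\in(0,1)$ and*

$$N\ge n^{C}\epsilon^{-2}\log(2/\delta)$$

*independent strings, where $C$ depends only on $r$. With probability at least $1-\delta$ it returns a grammar isomorphic to $G^+$, with every probability within $\epsilon$ of its true value. Its running time is polynomial in $n$, $M$ and the total length of the sample.*

**Proof** Put $\zeta=\min(\epsilon,\rho)/(8\Lambda)$, and choose $C$ so that $N\ge2\zeta^{-2}\log(2/\delta)$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) says that an empirical distribution function has uniform error above $t$ with probability at most $2e^{-2Nt^2}$. Order strings by length and then lexicographically. With probability at least $1-\delta$, every single string and every interval of lengths then has frequency within $\zeta$ of its probability. Assume this.

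Every terminal is observed, because it occurs in some $l_A\phi(\bar\alpha)r_A$ of probability at least $n^{-r-2}>\zeta$. Lemma 20 gives the store.

By Lemma 19, $\|\hat s-g(\theta_*)\|\le\zeta+\kappa$. By Lemma 18, $\Psi(\hat s)$ and $\Psi_+(\hat s)$ are within $3\rho/8<1/(2n)$ of $\theta_*$. So step 2 finds exactly the true productions.

Put $\Delta_t=\|\theta_t-\theta_*\|$, so that $\Delta_0\le\rho/2$. We have

$$\hat s-b(\theta_t)-g(\theta_*)=\big(\hat s-s(\theta_*)\big)+\big(b(\theta_*)-b(\theta_t)\big).$$

If $\Delta_t\le\rho$, this has norm at most $\zeta+\kappa\Delta_t\le1/\Lambda$. Allowing for rounding, we get

$$\Delta_{t+1}\le2\Lambda\zeta+\Delta_t/4\le\rho.$$

Hence $\Delta_t\le\epsilon/3+4^{-t}$, and the output is within $\epsilon$.

Step 4 of Algorithm 1 is a dynamic program. The vector $b(\theta_t)$ is computed by the inside algorithm and its analogue for lengths, and $\Psi$ by linear algebra. All of these take polynomial time. ■

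An arbitrarily small amount of storage is enough.

**Corollary 22** *Let $G;\theta$ be an open, $n$-bounded PCFG with $V_0\ne\emptyset$ and right hand sides of length at most $r$. Let $0<\eta\le1/(2n^2)$ and $n'=\lceil n/\eta\rceil$. Then $G$ has a $(K_r(n'),M)$-spaced store for some $M$.*

*For any such store, give each phrase probability $\eta$, divide $\eta$ equally among the frames, and multiply the old probabilities by $1-\eta$. The result has the same language, and its distribution over trees is within $n\eta$ of the original in total variation. Theorem 21 applies to it with parameter $n'$.*

**Proof** Apply Lemma 14, letter by letter, to the general linear combination of the forms of length at most $K_r(n')$. This gives phrases for which $\phi$ is injective on those forms. Deep nonterminals have arbitrarily long contexts, so the frames can be spaced.

Couple the two processes so that the new one departs from the old with probability $\eta$ at each node. The expected number of nodes is at most $n$, which gives the distance.

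The new expected sizes are at most $n+1$, and all new probabilities are at least $1/n'$. A tree of old probability at least $1/n$ has at most $n^2$ productions, so its new probability is at least $1/(2n)$. Hence the result is $n'$-bounded. ■

The phrases need not be designed. Random ones will do if they have enough entropy.

**Lemma 23** *Let $|V|+|\Sigma|\le n$ and $\ell>K$. Draw the phrases independently, from distributions on strings with lengths in $[\ell,\ell+K]$ that give no string probability above $q$. Then $\phi$ is injective on forms of length at most $K$, except with probability at most $qn^{3K+2}$.*

**Proof** Suppose two such forms have the same image, and cancel their common prefix. One remainder then begins with some $\bar A$. Since $\ell>K$, the other begins with $x\bar B\ne\bar A$, where $x\in\Sigma^*$ and $|x|<K$. So one of $u_A$ and $xu_B$ is a prefix of the other.

If $A\ne B$, then given $u_B$, the string $u_A$ is determined by $x$, its own length, and at most $K$ further letters. If $A=B$, then $x$ is nonempty, and $u_A$ is determined by $x$ and its length. In both cases at most $n^{3K}$ values of $u_A$ are possible. Sum over the pairs $A,B$. ■

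Suppose, for instance, that for all large $\ell$ every nonterminal in $V_0$ has at least $2^{h\ell}$ yields in this range, where $h>0$. Then uniformly chosen phrases of length linear in $K\log n$ succeed with high probability, and we can take $M=K(\ell+K)$.

The frames can be short too. In an open $n$-bounded grammar, shortest yields have length at most $rn$. Pumping one cycle above $A$ gives contexts whose lengths form an arithmetic progression, with first term and difference at most $2r^2n^2$. So frames of length $O(n(M+r^2n^2))$ suffice.

## 6. The classes of languages

We now return to arbitrary probabilities. By a *formalism* we mean a computable list of grammars $G_1,G_2,\dots$ with two properties: the trees of each string can be computed uniformly, and the list contains every identifiable regrouping of its members, up to isomorphism. CFGs are a formalism.

So are the MCFGs that never delete material and in which every production of rank at most 1 introduces a terminal. A tree with yield $w$ then has at most $2|w|$ productions, and both restrictions survive regrouping. These grammars cover all nonempty multiple context-free languages without the empty string. Indeed, Seki et al. (1991) show that deletion and empty components can be eliminated. The terminal-free unary productions have only finitely many composites, and can then be removed as for CFGs.

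**Lemma 24** *Let $\mathfrak C$ be a class of identifiable, pairwise disjoint grammars from a formalism. If membership in $\mathfrak C$ is computable in the limit, then $\mathfrak C$ is strongly learnable.*

**Proof** Let $\Theta_{i,k}$ be the compact set of proper weightings of $G_i$ with all weights at least $1/k$. Fix an enumeration of the pairs $(i,k)$. Put $t=\lfloor N^{1/4}\rfloor$, and let $\hat{\mathbb P}$ be the empirical distribution of the first $t^4$ strings. Say that $\theta$ *fits* if $|\mathbb P_\theta(w)-\hat{\mathbb P}(w)|\le1/t$ whenever $|w|\le t$.

Among the first $t$ pairs, the learner finds the first for which $G_i$ is guessed at stage $t$ to be in $\mathfrak C$ and some $\theta\in\Theta_{i,k}$ fits. It outputs $G_i$ and such a $\theta$, or a default if there is no such pair. This is computable by Tarski's theorem.

Let $\theta_*$ be the target weighting. The expectation of $\sum_w(\hat{\mathbb P}(w)-\mathbb P_{\theta_*}(w))^2$ is at most $t^{-4}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\theta_*$ fits for all large $t$. So eventually the output comes from a fixed finite set of pairs, whose grammars lie in $\mathfrak C$.

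If one of these pairs is output infinitely often, each limit point $\theta$ of its output weightings satisfies $\mathbb P_\theta=\mathbb P_{\theta_*}$. This has total mass 1, so $\theta$ is probabilistic. By disjointness the grammar is the target, and by identifiability $\theta=\theta_*$. Compactness gives convergence. ■

**Theorem 25** *In every formalism there is a strongly learnable class with exactly one grammar for each language of the formalism. In particular this holds for the nonempty context-free languages, and for the nonempty multiple context-free languages.*

**Proof** For each language take the first identifiable grammar for it in the list. One exists by Theorem 9. These grammars are disjoint because their languages differ.

The grammar $G_i$ is in the class iff it is identifiable and no earlier grammar is both identifiable and weakly equivalent to it. Identifiability and inequivalence are semidecidable, so this finite Boolean combination is computable in the limit. Apply Lemma 24. ■

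As in the classes of Clark (2021a), the language here determines the grammar. If instead we allow many grammars per language, we obtain a normal form in the usual sense.

**Theorem 26** *There is a decidable, strongly learnable class of CFGs, and an algorithm that converts every CFG for a nonempty language into a member with the same language. On an open grammar it only adds redundant productions, at most $2|V|$ of them.*

**Proof** For a finite language use the grammar that lists its strings as start productions. It is identifiable, and it is the only open grammar for that language.

Enumerate the CFGs with infinite languages. Define the image $H_i$ of the $i$th one by the search in Theorem 15, allowing one extra frame. Require in addition that $H_i$ has size at least $i$ and is disjoint from $H_1,\dots,H_{i-1}$. These conditions are semidecidable by Lemma 3.

To see that the search ends, take the grammar $G^+$ built in the proof of Theorem 15. For each $j<i$, let $W_j$ be a test set for the difference between the string weights of $G^+$ and those of $H_j$. Add a frame so deep that the sequence stays separated, the size is at least $i$, and the frame generates no string in any $W_j$. The proof of identifiability is unchanged.

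Suppose the new grammar shared a distribution with $H_j$. Its $G^+$ part would agree with that distribution on $W_j$, and hence everywhere. No probability would be left for the last frame, a contradiction.

A grammar $H$ with an infinite language is in the class iff it is one of $H_1,\dots,H_{|H|}$, where $|H|$ is its size. So the class is decidable, and Lemma 24 applies. ■

These theorems cover every language, but not every PCFG distribution. For an open grammar the original distributions are limits of the new ones, as the stored productions become rare. Note also that in Theorem 26 the choice of store helps to distinguish one grammar from another, whereas Theorem 21 works for every spaced store.

## 7. Conclusion

Strong learnability from strings places no restriction on the context-free or multiple context-free language being learned. For open CFGs it places none on the trees either, provided a few derivable expressions are also stored whole. A stored phrase behaves like an anchor word, and a stored frame exposes the yields of one category. Any explanation of the form of natural languages that appeals to learnability must therefore rest on something further, such as efficiency or a restriction on grammars.

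We have no explicit bound on the size of the store needed when all probabilities are allowed. The efficient algorithm does not cover MCFGs, and it requires categories with finitely many yields to be substituted into the rules. It would be particularly interesting to know whether short fragments, stored indiscriminately as in data-oriented models, can replace the long ones used here.
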